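# Belief Propagation: Accurate Marginals and Accurate Partition Function – A Sharp Relationship

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, in attractive binary pairwise models, the error of the Bethe partition function and the error of the marginals at the global minimum of the Bethe free energy control each other once the local fields are allowed a common shift. The two resulting inequalities hold for every graph, every coupling strength, and fields of arbitrary sign. Their constants equal one, and planar models with two patches show that both are optimal. For a single model we obtain a computable bound on the marginal error of any fixed point of belief propagation. This extends the conditions of Knoll and Pernkopf for jointly accurate marginals and partition function from one parameter region of patch potential models to all attractive models, and it removes their replica symmetry breaking assumption.

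## 1 INTRODUCTION

Marginals and the partition function are the two basic objects of probabilistic inference, and on graphs with loops both usually have to be approximated. Belief propagation (BP) estimates them together. It may have many fixed points, however, so one needs a rule for choosing among them.

For the partition function of an attractive model the rule is known. The Bethe partition function is a lower bound (Ruozzi, 2012), so the global minimum of the Bethe free energy is the best choice. Knoll and Pernkopf (2019), abbreviated KP below, asked whether this choice also yields accurate marginals; see also Knoll (2022). They observed numerically that the two objectives can select different fixed points and concluded that no general relationship links them. They also gave sufficient conditions for the objectives to agree. These conditions concern one parameter region of *patch potential models*, and they assume that the exact marginals are a weighted combination of BP fixed points.

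In this work we show that a general relationship does exist. Add the same number $h$ to all local fields. At the global minimum of the Bethe free energy, let $\gamma^*(h)$ be the error of the log-partition function per variable and $D^*(h)$ the mean absolute error of the marginals. Our main result, Thm. 4, is that every attractive model satisfies

$$\max_h\gamma^*(h)\;\le\;\int_{\mathbb R}D^*(h)\,dh\;\le\;\Big(\int_{\mathbb R}\gamma^*(h)\,dh\Big)^{1/2}.\tag{1}$$

We further show that: (i) both inequalities are optimal, already for patch potential models; (ii) without any averaging over $h$, two upper bounds on partition functions certify the marginals of any fixed point; (iii) for patch potential models, the condition of KP has a rigorous counterpart with an explicit entropy term. Our comparisons between fixed points involve a margin. Some margin is necessary, since we also show that the global minimum need not have exactly the best marginals even if all potentials are identical.

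Sec. 2 fixes the notation and Sec. 3 specifies the models. Sec. 4 reviews earlier accuracy results and gives two counterexamples. Sec. 5 states the theorems, and Sec. 6 concludes. All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 PROBABILISTIC GRAPHICAL MODELS

Let $\mathcal G=(\mathbf X,\mathbf E)$ be a simple graph with nodes $X_1,\dots,X_N$ and neighborhoods $\partial(i)$. A binary pairwise model with couplings $J_{ij}$ and local fields $\theta_i$ assigns to $\mathbf x\in\{-1,+1\}^N$ the probability

$$P_{\mathbf X}(\mathbf x)=\frac{e^{w(\mathbf x)}}{\mathcal Z},\qquad w(\mathbf x)=\sum_{(i,j)\in\mathbf E}J_{ij}x_ix_j+\sum_i\theta_ix_i .$$

We describe the singleton marginals by their means $m_i=\mathbb E[X_i]$.

### 2.2 BELIEF PROPAGATION

Write $g_{ij}(y)=\operatorname{atanh}(\tanh J_{ij}\tanh y)$. BP iterates the first of the following equations and estimates $m_i$ by the second:

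$$y_{i\to j}=\theta_i+\sum_{k\in\partial(i)\setminus j}g_{ki}(y_{k\to i}),\qquad b_i=\tanh\Big(\theta_i+\sum_{k\in\partial(i)}g_{ki}(y_{k\to i})\Big).\tag{2}$$

A fixed point is *stable* if the iteration converges to it from all nearby initial values.

### 2.3 BETHE APPROXIMATION

Let $\mathbb L$ be the compact set of pseudomarginals $\tilde P$, that is, of singleton and pairwise probability tables that are consistent along every edge. We write $b_i$ for the mean of $\tilde P_{X_i}$. With $H$ denoting entropy and $I$ mutual information, the Bethe entropy and Bethe free energy are

$$S_B(\tilde P)=\sum_iH(\tilde P_{X_i})-\sum_{(i,j)\in\mathbf E}I(\tilde P_{X_i,X_j}),$$

$$\mathcal F_B(\tilde P)=-\sum_{(i,j)\in\mathbf E}J_{ij}\,\mathbb E_{\tilde P}[X_iX_j]-\sum_i\theta_ib_i-S_B(\tilde P).$$

The Bethe partition function is $\mathcal Z_B(\tilde P)=e^{-\mathcal F_B(\tilde P)}$. The point mass at $\mathbf x$ has $\mathcal F_B=-w(\mathbf x)$. Fixed points of BP correspond to interior stationary points of $\mathcal F_B$ (Yedidia et al., 2005). A star marks evaluation at a global minimum. If there are several, our statements hold for any choice.

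## 3 MODEL SPECIFICATIONS

All models in this paper are *attractive*, meaning that $J_{ij}\ge0$. We use three known facts about such models.

* **(F1)** $\mathcal Z_B(\tilde P)\le\mathcal Z$ for all fields and all $\tilde P\in\mathbb L$ (Ruozzi, 2012).
* **(F2)** $\partial m_i/\partial\theta_j=\operatorname{Cov}(X_i,X_j)\ge0$ for all fields (Fortuin et al., 1971).
* **(F3)** If all fields are nonnegative, then $m_i\ge0$ and $\partial^2m_i/\partial\theta_j\partial\theta_k\le0$ for all $i,j,k$ (Griffiths, 1967; Griffiths et al., 1970).

The model with *shift* $h$ has fields $\theta_i+h$. We denote its log-weights, partition function and means by $w_h$, $\mathcal Z(h)$ and $m_i(h)$.

### 3.1 PATCH POTENTIAL MODELS

**Definition 1** (KP). *A patch potential model has $J_{ij}=J>0$ on all edges and $\theta_i=\sigma_i\theta$ with $\theta>0$ and $\sigma_i\in\{-1,+1\}$. Its patches are the maximal connected subgraphs on which $\sigma$ is constant.*

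Let $\mathbf E_P$ be the set of edges whose endpoints have fields of opposite sign. For a configuration $\mathbf x$, let $\mathbf E_C(\mathbf x)$ be the set of *cut* edges, those with $x_i\ne x_j$, and let $N_f(\mathbf x)$ count the variables with $x_i\neq\sigma_i$. At a fixed point, a variable is *flipped* if $\sigma_ib_i<0$. The fixed point is *state-preserving* if no variable is flipped, and *biased* if the $b_i$ are all positive or all negative.

**Example 1** (KP). *The graph is an $n\times n$ grid with $n$ even. The upper half has field $\theta$ and the lower half has field $-\theta$.*

The next example will be extremal for our bounds.

**Example 2.** *Let $k,L\ge3$. Take two grids $\mathcal G_+$ and $\mathcal G_-$, each with $k$ columns of $L$ nodes. For $l=1,\dots,k$ add a four-cycle $(u_l,u_l',v_l',v_l)$. Join $u_l$ to the bottom node of column $l$ of $\mathcal G_+$, and join $v_l$ to the top node of column $l$ of $\mathcal G_-$. Set $\sigma_i=+1$ on $\mathcal G_+$ and on all $u_l,u_l'$, and $\sigma_i=-1$ elsewhere. For $J\ge1$ let $\theta=J/L-1/(2kL)$.*

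This model is planar, has maximum degree four, and consists of two patches of equal size. It has $N=2kL+4k$ variables.

## 4 FIXED POINT BEHAVIOR

### 4.1 COMBINATION OF FIXED POINTS

KP adopt the replica symmetry breaking (RSB) assumption that the exact marginals equal the $\mathcal Z_B$-weighted average of the marginals at the local minima of $\mathcal F_B$. They work in a parameter region with few fixed points, their region (II). There they deduce that the state-preserving fixed point has better marginals than the biased ones (their Thm. 6). According to their Thm. 7, it also has lower free energy than a competitor with $N_f$ flipped variables and cut set $\mathbf E_C$ if

$$2J(|\mathbf E_P|-|\mathbf E_C|)<2\theta N_f+\Delta S_B,\tag{3}$$

where $\Delta S_B$ is the entropy difference between the two fixed points. For Example 1 they reduce (3) to $2J\sqrt N<\theta N$. We use neither the RSB assumption nor region (II).

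### 4.2 APPROXIMATION ACCURACY

#### 4.2.1 PARTITION FUNCTION

We measure the error of the partition function by

$$\gamma(\tilde P)=\frac1N\ln\frac{\mathcal Z}{\mathcal Z_B(\tilde P)}\ge0 .$$

Watanabe (2026) decomposes this gap into nonnegative terms and shows that it vanishes at the global minimum only on forests. Jain et al. (2019, Thms. 1.1 and 6.2) show that the mean-field approximation of $\ln\mathcal Z$ has error $O((N\|J\|_F)^{2/3})$ for arbitrary fields, where $\|J\|_F$ is the Frobenius norm of the coupling matrix. On product distributions $\mathcal F_B$ equals the mean-field free energy, so for an absolute constant $C$,

$$\gamma^*\le C\,(\|J\|_F^2/N)^{1/3}.\tag{4}$$

#### 4.2.2 MARGINALS

We use the mean absolute error of the singleton marginals and the mean squared error of KP:

$$D(\tilde P)=\frac1{2N}\sum_i|b_i-m_i|,\qquad E_P(\tilde P)=\frac1{2N}\sum_i(b_i-m_i)^2 .$$

They satisfy $2D^2\le E_P\le2D$.

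Existing guarantees need additional structure. The bounds of Ihler (2007) and Mooij and Kappen (2009) are informative when correlations decay along trees. Dembo and Montanari (2010) treat locally tree-like graphs with positive fields, and Midha et al. (2026) assume that loop corrections decay. Leisenberger et al. (2024) give experimental evidence that convexity of $\mathcal F_B$ on a suitable submanifold indicates accuracy.

Marginals can also be bounded by ratios of partition function bounds (Ravikumar and Lafferty, 2004). Such ratios lose a factor exponential in the *total* error of the log-partition function, which typically grows with $N$. Estimates per variable are available for mean-field approximations of strongly log-concave continuous models (Lacker et al., 2022), where multiple phases do not occur. We know of no earlier bound like (1) for attractive models.

### 4.3 MARGINALS AND PARTITION FUNCTION

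Two examples limit what a general theorem can say. First, the two objectives can disagree in the simplest models.

**Lemma 1.** *There are $J,\theta>0$ such that, on the complete graph with four nodes, $J_{ij}=J$ and $\theta_i=\theta$, some stable fixed point has strictly smaller $D$ and $E_P$ than the unique global minimum of $\mathcal F_B$.*

Thus Lemma 1 of KP, which derives the opposite conclusion from the RSB assumption, fails without that assumption. Second, the disagreement that KP found numerically can be extreme.

**Lemma 2.** *For every $\varepsilon>0$ there is an instance of Example 2 with $\gamma^*<\varepsilon$ in which every global minimum of $\mathcal F_B$ has $E_P>1-\varepsilon$, while some local minimum has $E_P<\varepsilon$.*

A small value of $\gamma^*$ for one model therefore does not by itself give accurate marginals. We show next that the only additional information needed is the response of the model to a shift.

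## 5 THEORETICAL ANALYSIS

### 5.1 RESPONSE TO A SHIFT

**Theorem 3 (Response Bound).** *For every attractive model, every $\tilde P\in\mathbb L$ and every $t\in\mathbb R^N$,*

$$\sum_i\int_0^{t_i}\big(b_i-m_i(s)\big)\,ds\;\le\;N\gamma(\tilde P).\tag{5}$$

Each variable has its own $t_i$, so errors of opposite sign cannot cancel. Nevertheless, only the one-parameter family of shifted models appears in (5).

The ideas behind this and the next proof have precedents. Lebowitz and Martin-Löf (1972) used monotonicity to pass from the response to a uniform field to the whole equilibrium state. Bounding a supermodular function by a separable one is closely related to the rearrangement inequality of Lorentz (1953). Integrating optimality gaps over a parameter has an analogue in submodular minimization (Bach, 2013, Prop. 8.5).

### 5.2 RELATIONSHIP BETWEEN BOTH ERRORS

**Theorem 4 (Two-Sided Bound).** *Every attractive model satisfies (1). The upper bound also holds locally: for every measurable $\Omega\subseteq\mathbb R$,*

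$$\Big(\int_\Omega D^*(h)\,dh\Big)^2\le\int_\Omega\gamma^*(h)\,dh.\tag{6}$$

*If the global minima are replaced by any measurable family of pseudomarginals, such as arbitrary BP fixed points, then (6) holds with a factor $2$ on the right.*

**Corollary 4.1.** *For every $\varepsilon>0$, the set of shifts with $D^*(h)\ge\varepsilon$ has Lebesgue measure at most $\max_h\gamma^*(h)/\varepsilon^2$. For all other shifts, no fixed point improves on the marginal error of the global minimum by $\varepsilon$ or more.*

**Corollary 4.2.** *Consider a sequence of attractive models in which $|\theta_i|+\sum_jJ_{ij}\le R$ for all $i$ and a fixed $R$. Then $\max_h\gamma^*(h)\to0$ if and only if $\int D^*(h)\,dh\to0$.*

This answers the question of KP with a necessary and sufficient condition. Along the family of shifts, the global minimum has accurate marginals exactly when it has an accurate partition function.

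Every field-independent bound on $\gamma^*$ now gives a bound on the marginals. For example, take maximum degree $d$ and $J_{ij}\le\beta/d$. By (4), $D^*(h)<\varepsilon$ outside a set of measure $C(\beta^2/d)^{1/3}/\varepsilon^2$. This holds for all $\beta$ and all fields, however many fixed points BP has.

### 5.3 ACCURACY FOR A SINGLE MODEL

**Theorem 5 (Certificate).** *For every attractive model, every $\tilde P\in\mathbb L$ and every $\delta>0$,*

$$D(\tilde P)\le\frac{\gamma(\tilde P)}{2\delta}+\frac1{2\delta N}\ln\frac{\mathcal Z(\delta)\mathcal Z(-\delta)}{\mathcal Z(0)^2}\le\frac1{2\delta N}\ln\frac{\mathcal Z(\delta)\mathcal Z(-\delta)}{\mathcal Z_B(\tilde P)^2}.\tag{7}$$

The second term of the middle expression is at most $\frac1{2N}\sum_i(m_i(\delta)-m_i(-\delta))$. An accurate partition function can thus coexist with inaccurate marginals only where a small shift changes the exact marginals substantially.

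In the last expression, $\mathcal Z(\pm\delta)$ may be replaced by any upper bounds, for instance the tree-reweighted ones (Wainwright et al., 2005). The result bounds the error of a fixed point without access to the exact solution.

**Corollary 5.1.** *Let $\Lambda=\max_i\sum_jJ_{ij}$, and let $\varepsilon$ be any upper bound on $D^*$, such as (7). Every fixed point $\tilde P$ with $\mathcal F_B(\tilde P)-\mathcal F_B^*>8\Lambda N\varepsilon$ has $D(\tilde P)>D^*$. If all other fixed points satisfy this condition, the global minimum is optimal for both objectives.*

**Theorem 6 (Optimality).** *In Example 2, let first $J\to\infty$ and then $k,L\to\infty$. The three quantities in (1) tend to zero and their ratios tend to one. At the global minimum and for a suitable $\delta$, both sides of the first inequality in (7) tend to $1/2$.*

Consequently, the constants in these three inequalities cannot be improved, and neither can the exponent $1/2$ in (1).

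### 5.4 PROPERTIES OF PATCH POTENTIAL MODELS

#### 5.4.1 MARGINAL ACCURACY

When the patches have small boundaries, the response to a shift can be bounded in advance.

**Theorem 7 (Marginal Accuracy).** *Consider an attractive model with $|\theta_i|\ge\theta>0$ for all $i$, and put $\rho=\frac2{\theta N}\sum_{(i,j)\in\mathbf E_P}J_{ij}$. Every $\tilde P\in\mathbb L$ satisfies*

$$E_P(\tilde P)\le\frac43\Big(\sqrt{\gamma(\tilde P)/\theta+\rho}+\sqrt\rho\Big)^2.\tag{8}$$

For fields of one sign this reads $E_P\le4\gamma/(3\theta)$, on every graph and for all couplings. In Example 1 we have $\rho=2J/(\theta\sqrt N)$, so the condition of KP is $\rho<1$.

#### 5.4.2 FIXED POINT MINIMIZING $\mathcal F_B$

Finally, we replace (3) by a condition that involves no unknown entropy.

**Theorem 8 (Joint Accuracy).** *Consider a patch potential model and a spanning forest $\mathbf T\subseteq\mathbf E$ with $c$ components. Let $\eta>0$ and $\kappa\ge0$ be such that every configuration satisfies*

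$$J\big(|\mathbf E_P|-|\mathbf E_C(\mathbf x)|\big)+\kappa\,|\mathbf E_C(\mathbf x)\cap\mathbf T|\le(\theta-\eta)N_f(\mathbf x).\tag{9}$$

*Put $\varepsilon=(c\ln2+Ne^{-2\kappa})/(\eta N)$. Then every $\tilde P\in\mathbb L$ satisfies*

$$D(\tilde P)\le\varepsilon+\frac{\mathcal F_B(\tilde P)-\mathcal F_B^*}{\eta N}.\tag{10}$$

*Moreover, a fixed point with more than $2(\varepsilon+\sqrt\varepsilon)N$ flipped variables has strictly larger $\mathcal F_B$, $D$ and $E_P$ than the global minimum.*

**Corollary 8.1 (Example 1).** *If $2J\sqrt N<\theta N$, then*

$$D^*\le\frac{\sqrt N\ln2+Ne^{-2J}}{\theta N-2J\sqrt N}.$$

*If $2J\sqrt N+25(\sqrt N\ln2+Ne^{-2J})\le\theta N$, the global minimum is strictly better than every biased fixed point for both the partition function and the marginals.*

The last condition exceeds that of KP by an explicit entropy term. In return, it needs no assumption about the solution space.

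## 6 CONCLUSION

We determined the optimal constants relating the two errors of the Bethe approximation in attractive models. (i) Along a common shift of the fields, the errors at the global minimum bound each other, and models with two patches attain both bounds in the limit. (ii) For a single model, an accurate partition function gives accurate marginals unless the model responds sharply to a shift, and the marginal error has a computable bound. (iii) For patch potential models, explicit conditions guarantee accuracy in both respects without the RSB assumption. All our bounds concern the average error over the variables, and individual marginals may be less accurate.

## APPENDIX

Throughout, $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum, and $\mathbf 1$ is the all-ones vector.

### A.1 THE REDUCED FREE ENERGY

We first recall some known properties (cf. Weller and Jebara, 2013). Minimizing $\mathcal F_B$ over the pairwise tables for fixed means $b\in[-1,1]^N$ gives

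$$F(b)=\sum_i\big(\varphi(b_i)-\theta_ib_i\big)+\sum_{(i,j)\in\mathbf E}\psi_{ij}(b_i,b_j).$$

Here $\varphi$ is the negative entropy of a binary variable with the given mean, so $\varphi'=\operatorname{atanh}$. The function $\psi_{ij}(b_i,b_j)+\varphi(b_i)+\varphi(b_j)$ is the Legendre transform of

$$(y,y')\mapsto\ln\sum_{x,x'}e^{J_{ij}xx'+yx+y'x'}.$$

This transform is continuous on the closed square. In the interior, its gradient is the pair $(y,y')$ that produces the means $(b_i,b_j)$, so that $\operatorname{atanh}b_i=y+g_{ij}(y')$. Its Hessian is the inverse of a $2\times2$ covariance matrix with nonnegative off-diagonal entry. Hence

$$\Big|\frac{\partial\psi_{ij}}{\partial b_i}\Big|=|g_{ij}(y')|\le J_{ij},\qquad\frac{\partial^2\psi_{ij}}{\partial b_i\partial b_j}\le0.\tag{11}$$

The second inequality makes $F$ submodular:

$$F(b\wedge b')+F(b\vee b')\le F(b)+F(b').\tag{12}$$

Because $\varphi'$ diverges at $\pm1$, the first inequality in (11) shows that local minima are interior. With $(y,y')=(y_{i\to j},y_{j\to i})$, the equation $\nabla F(b)=0$ is equivalent to (2). Thus local minima are BP fixed points, and every fixed point has $\nabla F(b)=0$ and $\mathcal F_B=F(b)$.

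### A.2 PROOF OF THEOREM 3

Let $f(t)$ be the log-partition function for the fields $\theta_i+t_i$. For these fields, $\tilde P$ has Bethe free energy $\mathcal F_B(\tilde P)-t\cdot b$. So (F1) gives

$$t\cdot b\le f(t)-f(0)+N\gamma(\tilde P).\tag{13}$$

It remains to show that

$$f(t)-f(0)\le\sum_i\int_0^{t_i}m_i(s)\,ds.\tag{14}$$

Let $G(t)$ be the left side of (14) minus the right side. Since $m_i(s)=\partial_if(s\mathbf 1)$, we have $G(s\mathbf 1)=0$ for all $s$. As $s$ increases from $\min_it_i$ to $\max_it_i$, the point $t\wedge s\mathbf 1$ moves from a multiple of $\mathbf 1$ to $t$. For all but finitely many $s$,

$$\frac d{ds}G(t\wedge s\mathbf 1)=\sum_{i:\,t_i>s}\big(\partial_if(t\wedge s\mathbf 1)-\partial_if(s\mathbf 1)\big)\le0,$$

because $\partial_if$ is nondecreasing in every coordinate by (F2). Hence $G(t)\le0$. ∎

### A.3 PROOF OF THEOREM 4 AND ITS COROLLARIES

*Monotonicity.* We use the argument of Topkis (1978). Let $h<h'$, and let $b$ and $b'$ minimize $F(b)-h\mathbf 1\cdot b$ and $F(b)-h'\mathbf 1\cdot b$, respectively. Compare $b$ with $b\wedge b'$ and $b'$ with $b\vee b'$. Adding the two optimality inequalities and using (12) gives $(h'-h)\sum_i(b_i-b_i')_+\le0$. Thus every $b_i^*(h)$ is nondecreasing in $h$, and in particular measurable.

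*Upper bound.* Consider any measurable family of pseudomarginals, with means $b_i(h)$ and errors $D(h)$ and $\gamma(h)$. By (F2), $m_i'(h)\ge\operatorname{Var}(X_i)>0$. Also $m_i(h)\to\pm1$ as $h\to\pm\infty$. So $m_i$ has an increasing inverse $\tau_i:(-1,1)\to\mathbb R$.

Let $U_i(h)$ be the open interval between $m_i(h)$ and $b_i(h)$. Apply Thm. 3 to the model with shift $h$, taking $t_i=\tau_i(b_i(h))-h$. If $b_i(h)=\pm1$, let $t_i\to\pm\infty$. The $i$-th integral in (5) is then the area enclosed by the graph of $m_i$, the vertical line at $h$, and the horizontal line at height $b_i(h)$. Computing this area by horizontal slices gives

$$\sum_i\int_{U_i(h)}|\tau_i(u)-h|\,du\le N\gamma(h).\tag{15}$$

Let $\ell_i(u)$ be the measure of $\Omega_i(u)=\{h\in\Omega:u\in U_i(h)\}$. Tonelli's theorem yields

$$\sum_i\int_{-1}^1\ell_i(u)\,du=2N\int_\Omega D\,dh,\qquad\sum_i\int_{-1}^1\int_{\Omega_i(u)}|h-\tau_i(u)|\,dh\,du\le N\int_\Omega\gamma\,dh.$$

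The integral of $|h-\tau|$ over a set of measure $\ell$ is at least $\ell^2/4$. It is at least $\ell^2/2$ if the set lies on one side of $\tau$.

For global minima, $\Omega_i(u)$ does lie on one side of $\tau_i(u)$. Indeed, if it contained points $h<\tau_i(u)<h'$, then $m_i(h)<u<m_i(h')$. This would force $b_i^*(h)>u>b_i^*(h')$, contradicting monotonicity. By the Cauchy–Schwarz inequality,

$$N\int_\Omega\gamma^*dh\ge\frac12\sum_i\int_{-1}^1\ell_i(u)^2du\ge\frac1{4N}\Big(2N\int_\Omega D^*dh\Big)^2.$$

This is (6). For a general family, the factor $\frac12$ becomes $\frac14$.

*Lower bound.* The function $\ln\mathcal Z_B^*(h)=\max_b\,(h\mathbf 1\cdot b-F(b))$ is convex and Lipschitz, with subgradient $\sum_ib_i^*(h)$. Hence $\gamma^*$ is Lipschitz, and almost everywhere

$$|(\gamma^*)'(h)|=\frac1N\Big|\sum_i\big(m_i(h)-b_i^*(h)\big)\Big|\le2D^*(h).$$

We have $e^{w_h(\pm\mathbf 1)}\le\mathcal Z_B^*(h)\le\mathcal Z(h)$, and $e^{w_h(\pm\mathbf 1)}/\mathcal Z(h)\to1$ as $h\to\pm\infty$. So $\gamma^*$ vanishes at both ends of the real line. Therefore $2\max_h\gamma^*\le\int|(\gamma^*)'|\,dh\le2\int D^*dh$. ∎

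*Corollary 4.1.* For $\Omega=\{h\in[-r,r]:D^*(h)\ge\varepsilon\}$, (6) gives $\varepsilon^2|\Omega|^2\le|\Omega|\max_h\gamma^*$. Let $r\to\infty$. ∎

*Corollary 4.2.* One direction is the lower bound in (1). For the other, Cor. 4.1 shows that $D^*\to0$ in measure. For $h>R$, both $m_i(h)$ and $b_i^*(h)$ lie in $[\tanh(h-R),1]$. This follows for $m_i$ by conditioning on the neighbors, and for $b_i^*$ from (2). The case $h<-R$ is symmetric. Thus $D^*(h)\le\min\{1,e^{-2(|h|-R)}\}$, and dominated convergence applies. ∎

### A.4 PROOF OF THEOREM 5 AND COROLLARY 5.1

In (5), choose $t_i=\pm\delta$ with the sign of $b_i-m_i(0)$. This gives

$$2\delta ND(\tilde P)\le N\gamma(\tilde P)+\sum_i\int_0^{t_i}\big(m_i(s)-m_i(0)\big)\,ds.$$

The last integral is nonnegative for both choices of $t_i$. It is therefore at most the sum of its two possible values, which is $\int_0^\delta(m_i(s)-m_i(-s))\,ds$. Summing over $i$ gives $\ln[\mathcal Z(\delta)\mathcal Z(-\delta)/\mathcal Z(0)^2]$ and proves the first inequality. The last expression in (7) exceeds the middle one by $\gamma(\tilde P)/(2\delta)\ge0$. ∎

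For the corollary, let $b$ belong to a fixed point. Then $\nabla F(b)=0$, so $F(b^*)-F(b)$ equals the remainder of the first-order expansion of $F$ at $b$. The convex node terms have nonnegative remainders. By (11), the remainder of $\psi_{ij}$ is at least $-2J_{ij}(|b_i-b_i^*|+|b_j-b_j^*|)$. Hence

$$\mathcal F_B(\tilde P)-\mathcal F_B^*\le2\Lambda\|b-b^*\|_1\le4\Lambda N\big(D(\tilde P)+D^*\big).$$

If $D(\tilde P)\le D^*\le\varepsilon$, the right side is at most $8\Lambda N\varepsilon$. ∎

### A.5 PROOF OF LEMMA 2 AND THEOREM 6

Fix $k$ and $L$. In Example 2 we have $w_h=J|\mathbf E|-JV+W_h$, where

$$V(\mathbf x)=2|\mathbf E_C(\mathbf x)|-\frac1L\sum_i\sigma_ix_i,\qquad W_h(\mathbf x)=h\sum_ix_i-\frac1{2kL}\sum_i\sigma_ix_i .$$

Neither $V$ nor $W_h$ depends on $J$.

*Step 1: the zeros of $V$.* Deleting the horizontal grid edges leaves $k$ strands. Each strand has $2L+4$ nodes, on which $\sigma$ sums to zero. Its contribution to $V$ depends on its number of cut edges.

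* With no cut edge, the contribution is $0$.
* A single cut edge cannot lie on the four-cycle, so it separates $j\le L$ nodes at one end from the rest. The contribution is $2\pm2j/L\ge0$. It vanishes exactly when $j=L$ and these $L$ nodes agree with $\sigma$.
* With two or more cut edges, the contribution is at least $4-(2L+4)/L>0$.

Every horizontal cut edge adds $2$. So $V\ge0$, and its zeros are $\pm\mathbf 1$ together with $2^k$ *split* configurations. The latter equal $+1$ on $\mathcal G_+$, equal $-1$ on $\mathcal G_-$, and are constant on each four-cycle. As $J\to\infty$,

$$e^{-J|\mathbf E|}\mathcal Z(h)\to2\cosh(Nh)+e^{-1}(2\cosh4h)^k.\tag{16}$$

At $h=0$ the exact means tend to $\pm q$ on $\mathcal G_\pm$ and to $0$ on the four-cycles, where $q=2^k/(2^k+2e)$.

*Step 2: the limit of the Bethe problem.* Extend $V$ and $W_h$ linearly to $\mathbb L$. At shift $h$ we then have $\mathcal F_B+J|\mathbf E|=JV-W_h-S_B$.

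Given $\tilde P$, draw $U$ uniformly from $(-1,1)$ and set $Y_i=+1$ if $b_i>U$ and $Y_i=-1$ otherwise. Then $\mathbb E[Y_i]=b_i$ and

$$\Pr(Y_i\ne Y_j)=\tfrac12|b_i-b_j|\le\tilde P(X_i\ne X_j).$$

Hence $V(\tilde P)\ge\mathbb E[V(\mathbf Y)]\ge0$. On $\mathbb L_0=\{\tilde P:V(\tilde P)=0\}$ equality holds throughout. There, $\mathbf Y$ is supported on the zeros of $V$, and $\tilde P$ consists of its marginals.

For $\tilde P\in\mathbb L_0$ let $p_\pm=\Pr(\mathbf Y=\pm\mathbf 1)$. The configuration $\mathbf Y$ is constant on each grid and each four-cycle. A grid has $\nu=kL-k-L\ge1$ more edges than nodes, and a cycle has equally many. The joining edges only decrease $S_B$. Writing $H$ also for the binary entropy function, we get

$$S_B\le-\nu\big(H(p_+)+H(p_-)\big),\qquad W_0=-1+p_++p_-.\tag{17}$$

Let $K\subseteq\mathbb L$ be a compact set that meets $\mathbb L_0$. The functions $V\ge0$ and $W_h+S_B$ are continuous and independent of $J$. So minimizers of $\mathcal F_B$ over $K$ have $V=O(1/J)$, and their limit points maximize $W_h+S_B$ over $K\cap\mathbb L_0$. Moreover, $\min_K\mathcal F_B+J|\mathbf E|$ tends to minus this maximum.

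*Step 3: the global minimum.* Take $K=\mathbb L$. On $\mathbb L_0$ we have $W_h\le N|h|$ and $S_B\le0$, with equality in both at a constant configuration. Put $a=\ln(2+2^k/e)$. By (16), $N\gamma^*(h)$ converges to

$$\Gamma(h)=\ln\big(2\cosh(Nh)+e^{-1}(2\cosh4h)^k\big)-N|h|\le\ln\big(1+e^{a-2kL|h|}\big),\tag{18}$$

and $\Gamma(0)=a$. At $h=0$, (17) shows that the only maximizers are the point masses at $\pm\mathbf 1$. Therefore

$$\gamma^*(0)\to\frac aN,\qquad D^*(0)\to\frac12,\qquad E_P^*\to\frac12+\frac{kLq^2}N.\tag{19}$$

*Step 4: an accurate local minimum.* Let $h=0$, and let $K$ be defined by $\sum_{i\in\mathcal G_+}b_i\ge0\ge\sum_{i\in\mathcal G_-}b_i$. On $K\cap\mathbb L_0$ we have $p_\pm\le\frac12$. Since $H(p)>p$ on $(0,\frac12]$, (17) gives $W_0+S_B\le-1$, with equality only if $p_+=p_-=0$. The point mass at a split configuration attains $-1$.

So minimizers over $K$ have $b_i\to\pm1$ on $\mathcal G_\pm$. For large $J$ the two constraints are inactive, and these minimizers are local minima of $\mathcal F_B$. They satisfy $\limsup E_P\le\limsup2D\le1-q+4k/N$. As $k,L\to\infty$ we have $q\to1$, $k/N\to0$, $a/N\to0$ and $kL/N\to\frac12$. Together with (19), this proves Lemma 2.

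*Step 5: optimality.* For $h\ge0$ and $\mathbf x\ne\mathbf 1$ we have $w_h(\mathbf x)-w_h(\mathbf 1)\le N/(2kL)-2h\le2-2h$. The case $h\le0$ is symmetric. So $N\gamma^*(h)\le\ln(1+2^Ne^{2-2|h|})$ for all $J$, and dominated convergence applies. Using (18) and $\ln(1+e^y)\le y_++e^{-|y|}$, we obtain

$$\lim_{J\to\infty}\int\gamma^*dh\le\frac{a^2+4}{2kLN}=\Big(1+\frac2L\Big)\Big(1+\frac4{a^2}\Big)\Big(\frac aN\Big)^2.$$

On the other hand, $\max_h\gamma^*\ge\gamma^*(0)\to a/N$. Since $a\to\infty$ with $k$, the outer quantities in (1) are both asymptotic to $a/N$, and hence so is the middle one.

For (7), take $\delta=a/N$. By (18), $\Gamma(\pm\delta)\le4ka/N+\ln2$. As $J\to\infty$, the middle expression in (7) tends to

$$\frac{a+2\Gamma(\delta)}{2a}\le\frac12+\frac{4k}N+\frac{\ln2}a,$$

while $D^*(0)\to\frac12$. Letting $k,L\to\infty$ proves Thm. 6. ∎

### A.6 PROOF OF THEOREM 7

Delete the edges in $\mathbf E_P$ and mark the quantities of the new model by a superscript $0$. Then $|f(t)-f^0(t)|\le\rho\theta N/2$ for all $t$, and each component of the new model has fields of one sign.

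On a positive component, (F3) shows that $m_i^0(s)$ is concave with values in $[0,1]$ for $s\ge-\theta$. It is also increasing. Comparison with the line through its values at $-\theta$ and $0$ gives

$$|m_i^0(s)-m_i^0(0)|\le|s|/\theta\qquad\text{for }|s|\le\theta.$$

By symmetry the same holds on negative components. Write $m^0=m^0(0)$. Applying (14) to the new model gives, for $\|t\|_\infty\le\theta$,

$$f(t)-f(0)\le t\cdot m^0+\frac{\|t\|_2^2}{2\theta}+\rho\theta N.$$

Insert this into (13) with $t=\theta(b-m^0)/2$. The result is

$$\tfrac38\|b-m^0\|_2^2\le N\big(\gamma(\tilde P)/\theta+\rho\big).$$

By convexity of $f$, the exact means satisfy $t\cdot m\le f(t)-f(0)$. The same argument therefore gives $\frac38\|m-m^0\|_2^2\le N\rho$. The triangle inequality and $E_P=\|b-m\|_2^2/(2N)$ yield (8). ∎

### A.7 PROOF OF THEOREM 8 AND COROLLARY 8.1

For $h=\pm\eta$, (9) gives

$$w_h(\mathbf x)-w_h(\sigma)\le2J\big(|\mathbf E_P|-|\mathbf E_C(\mathbf x)|\big)-2(\theta-\eta)N_f(\mathbf x)\le-2\kappa|\mathbf E_C(\mathbf x)\cap\mathbf T|.$$

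Since $\mathbf T$ is a spanning forest, summing over $\mathbf x$ gives

$$\mathcal Z(h)\le e^{w_h(\sigma)}\,2^c(1+e^{-2\kappa})^{N-c}\le e^{w_h(\sigma)+\eta N\varepsilon}.$$

We have $w_\eta(\sigma)+w_{-\eta}(\sigma)=2w(\sigma)$. So (7) with $\delta=\eta$ yields

$$D(\tilde P)\le\varepsilon+\frac{\mathcal F_B(\tilde P)+w(\sigma)}{\eta N}.$$

The point mass at $\sigma$ has $\mathcal F_B=-w(\sigma)\ge\mathcal F_B^*$. This proves (10), and it also shows that this point mass has error $D\le\varepsilon$.

At a flipped variable, the pseudomarginal differs from the point mass at $\sigma$ by more than $\frac12$. By the triangle inequality, a fixed point with more than $2(\varepsilon+\sqrt\varepsilon)N$ flipped variables has $D>\sqrt\varepsilon$. Its existence forces $\varepsilon<1$, so $D>\varepsilon\ge D^*$. By (10) it is not a global minimum. Finally, $E_P\ge2D^2>2\varepsilon\ge E_P^*$. ∎

In Example 1, let $\mathbf T$ consist of the horizontal edges, so that $c=n$. Put $\kappa=J$ and $\eta=\theta-2J/n$. The left side of (9) is then at most $J$ times the number of columns without a vertical cut edge. Each such column contributes $n/2$ to $N_f(\mathbf x)$, so (9) holds. This gives the bound on $D^*$.

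The second hypothesis of the corollary means $\varepsilon\le1/25$, and hence $2(\varepsilon+\sqrt\varepsilon)<\frac12$. A biased fixed point has $N/2$ flipped variables, so Thm. 8 applies to it. ∎

### A.8 PROOF OF LEMMA 1

Let $g(y)=\operatorname{atanh}(\tanh J\tanh y)$. Fixed points with equal messages are given by

$$y=\theta+2g(y),\qquad b_i=\tanh\frac{3y-\theta}2.$$

The function $g$ is odd, bounded, increasing, and strictly concave on $[0,\infty)$, with $g'(0)=\tanh J$. For $\tanh J>\frac12$ and $\theta\ge0$ there is therefore exactly one positive solution. At $\theta=0$ call it $y_0$, with mean $b_0>0$. It satisfies $2g'(y_0)<1$. As $\tanh J\downarrow\frac12$, we have $y_0\to0$ and $2g'(y_0)\to1$.

By the implicit function theorem, the solutions $\pm y_0$ continue to small $\theta>0$. Their means are

$$b_\pm=\pm b_0+\chi_B\theta+O(\theta^2),\qquad\chi_B=\frac{1-b_0^2}2\Big(\frac3{1-2g'(y_0)}-1\Big).$$

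Both fixed points are stable, because the Jacobian of (2) is nonnegative with row sums $2g'(y)<1$. The exact mean is $m=\chi\theta+O(\theta^2)$, where $\chi=\sum_j\operatorname{Cov}(X_i,X_j)\le4$. Since $\chi_B\to\infty$ as $\tanh J\downarrow\frac12$, we can fix $J$ with $\chi_B>4$. For small $\theta>0$,

$$|b_+-m|-|b_--m|=2(\chi_B-\chi)\theta+O(\theta^2)>0.$$

It remains to identify the global minimum. The set of minimizers of $F$ is closed under permutations of the nodes and, by (12), under $\wedge$ and $\vee$. So every minimizer lies between two constant minimizers. A constant minimizer $z\mathbf 1$ has $z\ge0$, because $F(z\mathbf 1)-F(-z\mathbf 1)=-8\theta z$. By Sec. A.1 it is a fixed point with equal messages, and $z\ge0$ forces $y>0$. Hence $z=b_+$, and $b_+\mathbf 1$ is the unique global minimum. ∎
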